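# The Exact Cost of Gaussian Chance-Constrained Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance-constrained active inference keeps its messages Gaussian by an inner loop. The loop rescales a belief so that only a fraction $\epsilon$ of its mass is unsafe, fits a Gaussian by moment matching, and repeats until the fit is safe up to a tolerance $\delta$. We determine the cost of this loop. For every convex safe region that constrains $k$ dimensions, and every initial Gaussian belief, the number of iterations as $\epsilon\to0$ with $0<\delta\le\epsilon$ is
$$(1+o(1))\,\frac{k\,\log(1+\epsilon/\delta)}{2\epsilon\log^2(1/\epsilon)}.$$
Neither the shape of the region nor the initial belief enters the leading term, because the rescaled covariance always approaches the largest inscribed ellipsoid around the mean. Stronger corrections with nonnegative weights can remove only the factor $\log(1+\epsilon/\delta)$. A negative weight on the unsafe mass reduces the count to about $\frac k4\log^2(1/\epsilon)$. We also give bounds that are uniform in the dimension, and a star-shaped planar region on which the loop runs forever from an open set of initial beliefs.

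## 1 Introduction

A chance constraint requires a belief to place at most a fraction $\epsilon$ of its mass outside a safe region. Van de Laar, Şenöz, Özçelikkale and Wymeersch (2021) introduced such constraints into active inference, and showed that the optimal correction rescales the belief separately on the safe and unsafe regions. Since the result is not Gaussian, their Algorithm 1 alternates this correction with Gaussian moment matching. This loop is called whenever a chance-constraint node sends a message. They demonstrate it on a half-line and do not analyze its termination or running time.

Related iterations occur in several fields. Reweighting followed by moment matching never decreases the expected reward (Dayan and Hinton, 1997), and the same holds for damped steps (Akimoto and Ollivier, 2013). Convergence of Gaussian iterations of this type has been studied for quadratic objectives, where the selected region changes with the iterate (Akimoto, 2012; Kimura and Akimoto, 2026). Brun and Sun (2026) give rates for success conditioning in Markov decision processes. In constrained filtering, repeated truncation is known to shift the mean and shrink the variance (Palmer et al., 2016). Gaussian adaptation for design centering combines moment matching on a fixed region with an expansion step (Kjellström and Taxén, 1981). To our knowledge, none of this work determines the number of iterations on a fixed convex region.

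We also draw on convex geometry. De and Servedio (2019) and De, Nadimpalli and Servedio (2021) bound the low-degree Hermite weight of convex sets from below. Our uniform bounds adapt the dilation argument and the cube example of the latter paper. Ellipsoids of maximal volume are characterized by isotropic contact measures (John, 1948). These measures arise as limits of other extremal problems (Artstein-Avidan and Katzin, 2018), and serve as certificates for algorithms designed to compute the ellipsoid (Cohen et al., 2019). We show that the chance-constraint loop produces such a certificate by itself, and that this fixes its running time.

The contributions are as follows:

1. On every convex region, the covariance takes the shape of the John ellipsoid centered at the mean. (Theorem 1)
2. This yields the iteration count with its exact constant, on every convex instance. It also yields a sharp lower bound for all schedules of corrections with nonnegative weights. (Theorem 2)
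3. Bounds that are uniform in the dimension $d$ match up to a constant factor when $\epsilon\le1/d$. (Theorem 3)
4. A signed correction, computed from the same moments, is exponentially faster. (Theorem 4)
5. Without convexity, the loop can fail on an open set of initial beliefs. (Theorem 5)

## 2 Problem Statement

### 2.1 Correction and Moment Matching

Let $\mathcal S\subset\mathbb R^d$ be a closed safe region and $q=\mathcal N(m,\Sigma)$ a belief with $\Sigma\succ0$. Its *safe mass* is $\Phi=q(\mathcal S)$ and its *overflow* is $p=1-\Phi$. We write
$$L=\log(1/p),\qquad \ell=\log(1/\epsilon).$$
A prime denotes the value after one iteration, and a subscript $n$ the value after $n$ iterations. Matrix norms are Frobenius norms, and $\mathbb B$ is the closed unit ball.

In the whitened coordinates $y=\Sigma^{-1/2}(x-m)$, the belief is the standard Gaussian $\gamma$ and the region is $K=\Sigma^{-1/2}(\mathcal S-m)$. Let $\nu=\gamma(\cdot\mid K^c)$ and
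$$a=\mathbb E_\nu[y],\qquad B=\mathbb E_\nu[yy^\top]-I,\qquad G=|a|^2+\tfrac12\|B\|^2 .$$
A *step of size* $s\ge0$ replaces $q$ by the Gaussian with the first two moments of $(1+s)q-s\,q(\cdot\mid\mathcal S^c)$. Explicitly,
$$m'=m-s\Sigma^{1/2}a,\qquad \Sigma'=\Sigma^{1/2}\big(I-sB-s^2aa^\top\big)\Sigma^{1/2}.\tag{1}$$
We call the step *proper* if $s\le p/(1-p)$. In that case the measure being matched is the probability distribution
$$(1-\alpha)\,q+\alpha\,q(\cdot\mid\mathcal S),\qquad \alpha=s(1-p)/p\in[0,1].\tag{2}$$
Proper steps are thus the corrections that lower the overflow to any target in $[0,p]$. The choice $\alpha=1$ is *full truncation*.

*The loop* of van de Laar et al. (2021) uses the target $\epsilon$. It takes the step
$$s=\frac{p-\epsilon}{1-p},\qquad\text{equivalently}\qquad \alpha=1-\frac\epsilon p,$$
for as long as $p>\epsilon+\delta$. Let $N(\epsilon,\delta)$ be its number of iterations. Throughout, moments are assumed to be computed exactly.

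### 2.2 Convex Regions

A *convex region* is a closed convex set $\mathcal S\ne\mathbb R^d$ with nonempty interior. After a linear change of variables it has the form $\mathcal S_0\times\mathbb R^{d-k}$, where $\mathcal S_0\subset\mathbb R^k$ contains no line. We call $k$ its *rank*. Half-spaces and slabs have rank one, while orthants and bounded regions have rank $d$.

Moment matching commutes with marginalization, so the marginal on $\mathbb R^k$ follows (1) for the region $\mathcal S_0$. We therefore pass to this marginal and assume $k=d$ whenever the region is convex.

For an interior point $m$, let $J(m)$ be the positive definite matrix of largest determinant with $m+J(m)^{1/2}\mathbb B\subset\mathcal S$. It describes the John ellipsoid of the symmetric convex body
$$\mathcal S_m=(\mathcal S-m)\cap(m-\mathcal S),$$
which is bounded because $\mathcal S$ contains no line.

We ask two questions:

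1. When is $N(\epsilon,\delta)$ finite, and how large is it?
2. How much can be gained by choosing other step sizes in (1)?

## 3 The Cost of a Chance-Constrained Message

We first describe a single step, then the limiting shape of the belief, and then the iteration count. Appendix A collects standard Gaussian estimates, and Appendix B contains the proofs.

### 3.1 A Single Step

**Lemma 1.** *There is an absolute constant $c>0$ such that every proper step on a convex region of rank $k$ satisfies*
$$\log\frac{\Phi'}{\Phi}\ \ge\ \frac{c\,\alpha}{k}\,p^2\log^2\frac ep .$$

*Proof.* See Appendix B.1.

**Lemma 2.** *There is a threshold $L_*=L_*(k)$ with the following property. On a convex region of rank $k$, if $L\ge L_*$ and $0\le s\le L^{-3}$, then $\Sigma'\succ0$, $\,L^2/k\le G\le4L^2$, and*
$$L'-L=sG\,\big(1+O(1/L)\big),\tag{3}$$
$$\log\det\Sigma'-\log\det\Sigma=-2sL+O(s\log L),\tag{4}$$
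$$G'\le G+O(sL^3).\tag{5}$$
*The implied constants depend only on $k$.*

*Proof.* See Appendix B.2.

By (3), $G$ is the speed of the iteration. A direct estimate of its change gives only $O(sL^4)$. The one-sided bound (5) holds because the leading term is minus a variance, as in gradient descent on a convex function.

We take $L_*$ so large that all proper steps with $L\ge L_*$ have $s\le L^{-3}$. A sequence of steps is *admissible* if its steps are proper when $L<L_*$ and satisfy $0\le s\le L^{-3}$ when $L\ge L_*$. Every sequence of proper steps is then admissible.

### 3.2 The Limiting Shape

**Theorem 1.** *Fix a convex region of rank $k$ and a Gaussian belief $q_0$. There is $c>0$ such that, uniformly over all admissible sequences from $q_0$ and all $n$ with $L_n$ sufficiently large,*
$$G_n=\frac{2L_n^2}{k}\big(1+O(L_n^{-c})\big),\tag{6}$$
$$\big(1-O(L_n^{-c})\big)J(m_n)\ \preceq\ 2L_n\Sigma_n\ \preceq\ \big(1+O(L_n^{-c})\big)J(m_n).\tag{7}$$
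*The total distance that the mean travels after step $n$ is $O(1/L_n)$.*

*Proof.* See Appendix B.3.

In Theorems 1, 2 and 4, the exponent $c$ and the implied constants depend only on $\mathcal S$ and $q_0$.

For an arbitrary belief with small overflow, $G$ lies between about $2L^2/k$ and $2L^2$. It is largest when the unsafe mass lies in a single direction. Theorem 1 says that the iteration uses up any such advantage and settles at the lowest possible speed. Eventually it gains safety by shrinking the covariance around an almost stationary mean.

### 3.3 The Number of Iterations

**Theorem 2.** *Fix a convex region of rank $k$ and a Gaussian belief $q_0$, and let $\epsilon\to0$.*

*(a) Uniformly in $0<\delta\le\epsilon$,*
$$N(\epsilon,\delta)=\big(1+O(\ell^{-c})\big)\,\frac{k\log(1+\epsilon/\delta)}{2\epsilon\ell^2}.$$
*Moreover, $N(\epsilon,0)=\infty$ for all sufficiently small $\epsilon$.*

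*(b) Every sequence of proper steps needs at least*
$$\big(1-O(\ell^{-c})\big)\,\frac{k}{2\epsilon\ell^2}$$
*steps to reach overflow at most $\epsilon$. Full truncation attains this bound up to a factor $1+O(\ell^{-c})$.*

*Proof.* See Appendix B.4.

Part (b) covers damped, tightened and adaptively chosen targets. It holds on every convex instance, however favorable.

Theorem 2 fixes the instance before letting $\epsilon$ shrink. The next result allows all parameters to vary together.

**Theorem 3.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for $0<\delta\le\epsilon$.*

*(a) If $\epsilon\le1/4$, then for every convex region of rank $k$ and every Gaussian $q_0$,*
$$N(\epsilon,\delta)\le Ck\left(\log\frac1{\Phi_0}+\frac{\log(1+\epsilon/\delta)}{\epsilon\ell^2}\right).$$

*(b) For every $d$ there is a Gaussian $q_0$ with safe mass $\Phi_0\ge3/4$ on the cube $[-1,1]^d$ such that, for all $\epsilon\le\epsilon_0$,*
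$$N(\epsilon,\delta)\ge\frac{c\,d\log(1+\epsilon/\delta)}{\epsilon\log^2(d/\epsilon)}.$$

*Proof.* See Appendix B.5.

These bounds agree up to an absolute constant when $\epsilon\le\min(\epsilon_0,1/d)$. For larger $\epsilon$ they differ by the factor $\log^2(d/\epsilon)/\ell^2$, a gap that we do not close.

### 3.4 Signed Corrections

Proper steps are slow because they can remove at most the current overflow. The update (1), however, only requires $\Sigma'\succ0$. We may therefore give the unsafe mass a negative weight, in the spirit of over-relaxed expectation maximization (Salakhutdinov and Roweis, 2003).

> **Algorithm 1: Signed chance-constraint correction**
>
> 1. Let $q_0$ be the normalized inbound Gaussian message, and set $q=q_0$.
> 2. While the overflow $p$ of $q$ exceeds $\epsilon$, apply (1), with $s=p/(1-p)$ if $L<L_*$ and $s=L^{-3}$ otherwise.
> 3. Return the message $q/q_0$.

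**Theorem 4.** *Fix a convex region of rank $k$ and a Gaussian $q_0$. As $\epsilon\to0$, the signed correction stops after*
$$\big(1+O(\ell^{-c})\big)\,\frac{k\ell^2}{4}$$
*iterations. Its final belief satisfies (7) and has overflow between $\epsilon(1-O(1/\ell))$ and $\epsilon$.*

*Proof.* See Appendix B.6.

Each iteration uses the same truncated moments as before, and no tolerance is needed. The obstruction in Theorem 2(b) is therefore the nonnegativity of the weights. It is not a lower bound for finding a feasible Gaussian by other means, such as shrinking a belief around a known interior point.

## 4 Examples

### 4.1 The Half-Line

The drone example of van de Laar et al. (2021) has a half-line as its safe region. Let $\varphi$ and $Q$ be the standard normal density and upper tail. If $p=Q(z)$, then $|a|=\varphi(z)/p$ and $B=z\varphi(z)/p$. To first order in $s$ we have $p-p'=spG$, by (12) below. As $p\downarrow\epsilon$, each iteration therefore removes the fraction
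$$\frac{\varphi(z)^2(1+z^2/2)}{\epsilon(1-\epsilon)},\qquad z=Q^{-1}(\epsilon),$$
of the excess $p-\epsilon$. The table evaluates this formula and its asymptotic equivalent.

| $\epsilon$ | fraction removed per iteration | $2\epsilon\ell^2$ |
|---|---|---|
| $10^{-2}$ | $0.27$ | $0.42$ |
| $10^{-6}$ | $3.0\cdot10^{-4}$ | $3.8\cdot10^{-4}$ |
| $10^{-9}$ | $7.2\cdot10^{-7}$ | $8.6\cdot10^{-7}$ |

At the reference value $\epsilon=0.01$ of that example, the loop is fast. At $\epsilon=10^{-9}$, halving the excess takes about a million iterations.

### 4.2 A Star-Shaped Trap

In polar coordinates, consider the rose with eight petals,
$$\mathcal R=\{(\rho\cos\theta,\rho\sin\theta):\ \rho\ge0,\ \rho^2\le\cos8\theta\}.$$
It is compact, centrally symmetric and star-shaped. Narrow Gaussians inside a petal satisfy any chance constraint with $\epsilon>0$. We describe beliefs by their natural parameters,
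$$\Sigma^{-1}=\lambda I+A,\qquad \operatorname{tr}A=0,\qquad h=\Sigma^{-1}m .$$

**Theorem 5.** *For every $R>0$ there is $\lambda_*$ such that the following holds on $\mathcal R$. If $|h_0|<R$, $\|A_0\|<R$ and $\lambda_0>\lambda_*$, then every sequence of proper steps has $p_n>2/5$ for all $n$. In particular, the loop never stops when $0\le\delta\le\epsilon\le1/5$. Its beliefs converge to the point mass at the origin, and $p_n\to1/2$.*

*Proof.* See Appendix B.7.

These initial beliefs form an open set among all Gaussians on the plane. A small perturbation of the inbound message therefore does not remove the failure.

## 5 Conclusions

On convex regions, the Gaussian chance-constraint loop terminates for $0<\delta\le\epsilon\le1/4$. For small $\epsilon$, its leading-order cost depends on the instance only through the number of constrained dimensions. No schedule of proper corrections can bring this cost below order $k/(\epsilon\log^2(1/\epsilon))$, whereas signed corrections need only order $k\log^2(1/\epsilon)$ iterations. Convexity cannot be weakened to star-shapedness.

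These results concern the computation of one message. They do not address convergence of the surrounding message schedule or the violation rate of an agent in closed loop.

## Appendix A: Gaussian Estimates

**(A1) Isoperimetry** (Borell, 1975). If $K$ is closed and $\gamma(K^c)=Q(\zeta)$, then $\gamma(K+u\mathbb B)\ge1-Q(\zeta+u)$ for all $u\ge0$.

**(A2) Log-concave laws** (Lovász and Vempala, 2007, Section 5). Marginals of log-concave densities are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$, and has mass at least $1/e$ on each side of its mean. Its support thus extends at least $\sigma/e$ on each side of the mean.

**(A3) Tails.** For $z>0$ we have $z\varphi(z)/(1+z^2)\le Q(z)\le\varphi(z)/z$ and $2Q(z)\le e^{-z^2/2}$. In $\mathbb R^d$, $\gamma(|y|^2\ge t)\le C_d(1+t)^{d/2}e^{-t/2}$.

**(A4) Inradius.** If $K$ is closed and convex, and $\gamma(K^c)=Q(\zeta)$ with $\zeta>0$, then $\zeta\mathbb B\subset K$. Indeed, a point outside $K$ of norm less than $\zeta$ would lie in a half-space that misses $K$ and has measure greater than $Q(\zeta)$.

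## Appendix B: Proofs

Recall that $k=d$ for convex regions. The constants $c,C$ may change from line to line. We enlarge $L_*$ finitely many times, always depending only on $d$.

### B.1 Proof of Lemma 1

We may assume $\alpha>0$. Work in whitened coordinates and put $\gamma_K=\gamma(\cdot\mid K)$.

We begin with the usual expectation-maximization bound. The function $\log(q'/\gamma)$ is quadratic, so its mean under (2) equals its mean under $q'$, which is $\mathrm{KL}(q'\|\gamma)$. Its mean under $\gamma$ is nonpositive. By Jensen's inequality,
$$\log\frac{\Phi'}\Phi=\log\mathbb E_{\gamma_K}\frac{q'}\gamma\ \ge\ \mathbb E_{\gamma_K}\log\frac{q'}\gamma\ \ge\ \frac{\mathrm{KL}(q'\|\gamma)}\alpha .$$

For a distribution $\mu$, let $w(\mu)=|\mathbb E_\mu y|+\|\mathbb E_\mu yy^\top-I\|$. Then $w(q')=\alpha\,w(\gamma_K)$. If $q'$ has mean $b'$ and covariance eigenvalues $\lambda_i$, then
$$2\,\mathrm{KL}(q'\|\gamma)=|b'|^2+\sum_i(\lambda_i-1-\log\lambda_i)\ \ge\ c\min\{w(q')^2,1\},$$
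because $\lambda-1-\log\lambda\ge\frac14\min\{(\lambda-1)^2,1\}$. Since $p\log(e/p)\le1$, it suffices to prove
$$w(\gamma_K)\ge c\,p\log(e/p)/\sqrt d.\tag{8}$$

Let $Q(\zeta)=p$. If $K$ contains a ball $z+r\mathbb B$, convexity gives $z+t(K-z)\supset K+(t-1)r\mathbb B$ for $t\ge1$. Applying (A1) and differentiating at $t=1$ yields
$$\int_K\big(d-y\cdot(y-z)\big)\,d\gamma\ \ge\ r\,\varphi(\zeta).\tag{9}$$

Suppose $p\le1/4$. By (A4) we can take $z=0$ and $r=\zeta$. Then
$$\operatorname{tr}\big(I-\mathbb E_{\gamma_K}yy^\top\big)\ge\zeta\varphi(\zeta)\ge\zeta^2p\ge c\,p\log(e/p),$$
which implies (8).

Suppose $p>1/4$, and let $b,\Gamma$ be the mean and covariance of $\gamma_K$. If $\Gamma$ has an eigenvalue below $1/2$, then $\|\Gamma-I\|\ge1/2$. Otherwise (A2), applied in every direction, gives $b+\frac14\mathbb B\subset K$. In that case (9) gives
$$d-\operatorname{tr}\Gamma\ge\frac{\varphi(\zeta)}{4(1-Q(\zeta))}\ge c,$$
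since this ratio decreases in $\zeta$ and $\zeta<Q^{-1}(1/4)$. In both cases $\|\Gamma-I\|\ge c/\sqrt d$. As $\|\Gamma-I\|\le w(\gamma_K)+w(\gamma_K)^2$, (8) follows. ∎

### B.2 Proof of Lemma 2

**Moments of the unsafe mass.** Let $r$ be the largest radius with $r\mathbb B\subset K$. By (A4), $Q(r)\le p\le\gamma(|y|\ge r)$. Hence (A3) gives $r^2=2L+O(\log L)$. Since $\nu\le e^L\gamma$, it also gives
$$\nu\big(|y|^2>2L+d\log L+u\big)\le Ce^{-u/4}\qquad(u\ge0).$$
Under $\nu$ we have $|y|\ge r$. With $Y=1+|y|^2/L$, it follows that
$$\mathbb E_\nu|y|^2=2L+O(\log L),\qquad \mathbb E_\nu\big[Y^4e^Y\big]=O(1).\tag{10}$$
In particular $|a|=O(\sqrt L)$ and $\|B\|=O(L)$. The matrix $M=\mathbb E_\nu[yy^\top]/(2L)$ is positive semidefinite with trace $1+O(L^{-1}\log L)$. Therefore
$$g:=\frac G{2L^2}=\|M\|^2+O(1/L),\qquad \frac1d-O\Big(\frac{\log L}L\Big)\le g\le1+O\Big(\frac{\log L}L\Big).\tag{11}$$
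This proves the stated bounds on $G$.

**The new belief.** In whitened coordinates $q'=\mathcal N(-sa,\Gamma)$, where $\Gamma=I-sB-s^2aa^\top=I+O(sL)\succ0$. We have
$$\Gamma^{-1}=I+sB+O(s^2L^2),\qquad \log\det\Gamma=-s\operatorname{tr}B+O(s^2L^2).$$
Together with (10), this proves (4). Put
$$\psi(y)=a\cdot y+\tfrac12\big(y^\top By-\operatorname{tr}B\big).$$
Then $\mathbb E_\nu\psi=G$ and $\psi=O(L^2Y)$. The expansions above give $\log(q'/\gamma)=-s\psi+O(s^2L^3Y)$. Since $sL^2\le1/L$, this is at most $Y$ in absolute value. Hence
$$\frac{q'}\gamma=1-s\psi+O(s^2L^4Y^2e^Y),\qquad \frac{p'}p=\mathbb E_\nu\frac{q'}\gamma=1-sG+O(s^2L^4).\tag{12}$$
Taking logarithms proves (3).

**The new speed.** By (12), the density of $q'(\cdot\mid K^c)$ with respect to $\nu$ is
$$1-s(\psi-G)+O(s^2L^4Y^2e^Y).$$
By (10), the error term contributes $O(s^2L^{9/2})$ to first moments and $O(s^2L^5)$ to second moments.

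The new whitened coordinates are $\Gamma^{-1/2}(y+sa)$, up to an orthogonal map that does not affect $G'$. This substitution changes first moments by $O(sL^{3/2})$ and second moments by $O(sL^2)$. Using $sL^3\le1$, we obtain
$$a'=a-s\operatorname{Cov}_\nu(\psi,y)+O(sL^{3/2}),\qquad B'=B-s\operatorname{Cov}_\nu(\psi,yy^\top)+O(sL^2).$$
Both increments are $O(sL^3)$. Therefore
$$G'-G=2a\cdot(a'-a)+\operatorname{tr}\big(B(B'-B)\big)+O(s^2L^6)=-2s\operatorname{Var}_\nu(\psi)+O(sL^3),$$
which proves (5). ∎

### B.3 Proof of Theorem 1

For a belief with $L\ge L_*$, define
$$\tau=\log L,\qquad \omega=L^{-1/3},\qquad \xi=g-\frac1d,\qquad P=\frac{\Sigma^{-1/2}J(m)\Sigma^{-1/2}}{2L},\qquad D=\log\det P .$$
Thus $\xi$ is the excess speed, and $D$ measures the volume deficit relative to the John ellipsoid. We show that a deficit forces excess speed, and that excess speed reduces the deficit. We write $\xi^+=\max(\xi,0)$ and $D^+=\max(D,0)$.

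**Step 1: The initial phase stays in a compact set.** Let $n_0$ be the first index with $L_{n_0}\ge L_*$. By Lemma 1, the safe mass does not decrease before $n_0$, and
$$\sum_{n<n_0}\alpha_n\le C.\tag{13}$$
During this phase $\gamma_K\le\gamma/\Phi_0$. So the mean $b$ and covariance $\Gamma$ of $\gamma_K$ are bounded. Its one-dimensional marginals have bounded densities, so also $\Gamma\succeq cI$.

The next whitened belief has mean $\alpha b$ and covariance $(1-\alpha)I+\alpha\Gamma+\alpha(1-\alpha)bb^\top$. This matrix lies between $e^{-C\alpha}I$ and $e^{C\alpha}I$. By (13), $q_{n_0}$ lies in a compact set of nondegenerate Gaussians that depends only on $\mathcal S$ and $q_0$.

Hence $L_{n_0}\le C$. Also $D_{n_0}\le C$, since $\det J$ is continuous on the interior of $\mathcal S$ by (17) below. By (3), $L_n$ is nondecreasing from $n_0$ on.

**Step 2: A deficit forces excess speed.** Since $r\mathbb B\subset K$, we have $\det P\ge(r^2/2L)^d$. Together with (11), this gives
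$$D\ge-C\omega,\qquad \xi\ge-C\omega.\tag{14}$$

For $y\notin K$, let $v=v(y)$ be the unit vector pointing to $y$ from its nearest point in $K$. Then
$$r\le\max_{x\in K}v\cdot x\le v\cdot y\le|y|.$$
It follows that $|y-rv|^2\le|y|^2-r^2$, whose mean under $\nu$ is $O(\log L)$. The matrix $Z=d\,\mathbb E_\nu[vv^\top]$ therefore satisfies
$$\operatorname{tr}Z=d,\qquad Z=dM+O(\omega),\qquad \|Z-I\|^2=d^2\xi+O(\omega).$$
The ellipsoid $(2LP)^{1/2}\mathbb B$ lies in $K$, so $2L\,v^\top Pv\le|y|^2$. Averaging over $\nu$ gives $\operatorname{tr}(PZ)\le d+O(\omega)$.

Suppose $\|Z-I\|\le1/2$. Since $\operatorname{tr}(Z-I)=0$, we have $-\log\det Z\le\|Z-I\|^2$. The eigenvalues $\lambda_i$ of $Z^{1/2}PZ^{1/2}$ then satisfy
$$0\le\sum_i(\lambda_i-1-\log\lambda_i)=\operatorname{tr}(PZ)-d-D-\log\det Z\le d^2\xi-D+C\omega.\tag{15}$$
If instead $\|Z-I\|>1/2$, then $d^2\xi\ge1/4-C\omega$. In both cases,
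$$d^2\xi\ge\min(D,1/4)-C\omega.\tag{16}$$

**Step 3: Excess speed reduces the deficit.** Write $\Delta\tau=\tau'-\tau$. By (3),
$$\Delta\tau=2sLg\,(1+O(1/L))=O(L^{-2}).$$

We first control the motion of the center. Since $r\Sigma^{1/2}\mathbb B\subset\mathcal S_m$, we can write $m'-m=\theta u$ with $u\in\mathcal S_m$ and $\theta=s|a|/r=O(\Delta\tau/L)$. Convexity and the identities
$$m'\pm(1-\theta)x=\theta(m+u)+(1-\theta)(m\pm x),\qquad m\pm\frac x{1+\theta}=\frac{(m'\pm x)+\theta(m-u)}{1+\theta}$$
show that
$$(1-\theta)\,\mathcal S_m\subset\mathcal S_{m'}\subset(1+\theta)\,\mathcal S_m.\tag{17}$$
So $\log\det J(m)$ changes by $O(\Delta\tau/L)$.

By (4), $\log\det\Sigma$ changes by $(-1/g+O(\omega))\Delta\tau$. Since $D=\log\det J(m)-\log\det\Sigma-d\log(2L)$ and $1/(2d)\le g\le2$, we obtain with (14) that
$$D'-D=\Big(-\frac{d\,\xi}g+O(\omega)\Big)\Delta\tau\ \le\ \Big(-\frac{\xi^+}2+C\omega\Big)\Delta\tau.\tag{18}$$
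Moreover, (5) and $L'\ge L$ give
$$\xi'\le\xi+C\Delta\tau.\tag{19}$$

**Step 4: The deficit decays.** We have $\sum_n\omega_n\Delta\tau_n\le C\int_0^\infty e^{-\tau/3}d\tau$. By (18) and Step 1, $D_n$ is uniformly bounded above. Hence (14), (16) and (18) give a constant $\kappa\in(0,1/6]$ such that
$$D_{n+1}^+\le(1-\kappa\Delta\tau_n)D_n^++Ce^{-\tau_n/3}\Delta\tau_n .$$
Multiplying by $e^{\kappa\tau_{n+1}}$ and summing shows that $e^{\kappa\tau_n}D_n^+$ is bounded. With (14),
$$|D_n|\le Ce^{-\kappa\tau_n}.\tag{20}$$

**Step 5: The excess speed decays at every step.** Let $\tau_n$ be large and put $\eta=e^{-\kappa\tau_n/2}$. Let $j\ge n_0$ be the last index with $\tau_j\le\tau_n-\eta$. Since $\Delta\tau_j=O(e^{-2\tau_j})$, we have $\eta\le\tau_n-\tau_j\le2\eta$.

By (19), $\xi_i\ge\xi_n-C\eta$ for $j\le i\le n$. Summing (18) over $j\le i<n$ and using (20) gives
$$\tfrac12(\xi_n-C\eta)(\tau_n-\tau_j)\le D_j-D_n+C\omega_j\eta=O(\eta^2).$$
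Thus $\xi_n\le C\eta$. Together with (14), this proves (6).

It follows that $Z_n=I+O(\sqrt\eta)$, so (15) applies and gives $\lambda_i=1+O(\sqrt\eta)$. Hence $P_n=I+O(\sqrt\eta)$, which is (7).

Finally, $\sum_{i\ge n}\theta_i\le C\sum_{i\ge n}e^{-\tau_i}\Delta\tau_i=O(1/L_n)$. By (17) and Step 1, the bodies $\mathcal S_{m_i}$ are uniformly bounded. So the mean travels $O(1/L_n)$ after step $n$. ∎

### B.4 Proof of Theorem 2

We may assume $c\le1/2$. By Lemma 2 and (12), whenever $L\ge L_*$ the decrement $p-p'$ lies between two positive constant multiples of $spL^2$. By (6),
$$p-p'=\frac2k\,spL^2\,\big(1+O(L^{-c})\big).\tag{21}$$

**(a)** We split the run into three phases.

While $L<L_*$, we have $\alpha\ge1/2$ for small $\epsilon$. By Step 1 of B.3, this phase lasts $O(1)$ steps and ends with $p$ bounded away from zero. From then on,
$$p-p'\le C(p-\epsilon)\,pL^2\le(p-\epsilon)/2 .$$
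So $p_n>\epsilon$ for all $n$, which proves $N(\epsilon,0)=\infty$.

While $L_*\le L\le\ell-\sqrt\ell$, we have $s\ge p/2$, so $1/p'-1/p$ is at least a positive constant. This phase lasts $O(e^{-\sqrt\ell}/\epsilon)$ steps, which is within the claimed error. It ends with $p\ge\frac12e^{\sqrt\ell}\epsilon$.

In the last phase, $\ell-\sqrt\ell<L<\ell$. Consider the potential
$$H(p)=\log\frac p{p-\epsilon}.\tag{22}$$
It starts this phase at $O(e^{-\sqrt\ell})$. The loop stops as soon as it reaches $\log(1+\epsilon/\delta)$, which is at least $\log2$. Each step changes $p$ and $p-\epsilon$ by a relative amount $O(pL^2)$. Hence (21) gives
$$H(p')-H(p)=\int_{p'}^p\frac{\epsilon\,dt}{t(t-\epsilon)}=\frac{2\epsilon\ell^2}k\big(1+O(\ell^{-c})\big).$$
Dividing the required increase by this increment proves (a).

**(b)** For a proper step with $L\ge L_*$, (21) gives
$$\frac1{p'}-\frac1p=\frac{2\alpha L^2}k\big(1+O(L^{-c})\big).$$
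For $L\le\ell$ this is at most $(2\ell^2/k)(1+O(\ell^{-c}))$. By Step 1 of B.3, $1/p_{n_0}=O(1)$ uniformly over all sequences. Since $1/p$ must reach $1/\epsilon$, the lower bound follows.

For $\alpha=1$, the first two phases are negligible as in (a). In the last phase each increment equals $(2\ell^2/k)(1+O(\ell^{-c}))$, so the bound is attained. ∎

### B.5 Proof of Theorem 3

**(a)** While $p>1/2$, we have $\alpha\ge1/2$. By Lemma 1, each step then raises $\log\Phi$ by at least $c/k$. This accounts for at most $1+Ck\log(1/\Phi_0)$ steps.

For $\epsilon<p\le1/2$, Lemma 1 gives
$$p-p'\ge\Phi\log\frac{\Phi'}\Phi\ge\frac ck\,(p-\epsilon)\,p\log^2\frac ep .$$
For $j\ge1$ with $2^j\epsilon\le1/2$, the number of these steps with $2^j\epsilon<p\le2^{j+1}\epsilon$ is thus at most
$$1+\frac{Ck}{2^j\epsilon\,(1+\ell-j\log2)^2}.$$
Summing separately over $j\le\ell/2$ and $j>\ell/2$ gives $O(k/(\epsilon\ell^2))$.

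Once $p\le2\epsilon$, each step multiplies $p-\epsilon$ by at most $1-c\epsilon\ell^2/k$. So at most $1+Ck\log(\epsilon/\delta)/(\epsilon\ell^2)$ steps remain.

**(b)** Take $q_0=\mathcal N(0,z_0^{-2}I)$, with $z_0$ chosen so that $p_0\le1/4$ is a small absolute constant. Put $\epsilon_0=p_0/4$. By symmetry, every iterate has the form $\mathcal N(0,z^{-2}I)$.

Let $t=2Q(z)$. Then $1-p=(1-t)^d$, so $t\le2p/d$ and $z\ge1$. Conditioning on the cube multiplies the covariance by $1-u$, where by (A3)
$$u=\frac{2z\varphi(z)}{1-t}\le Ct\log\frac1t\le C\,\frac pd\log\frac dp .$$
For small $p_0$ we have $u\le1/2$, so $z'=z(1-\alpha u)^{-1/2}\le z(1+\alpha u)$. Therefore
$$0\le p-p'\le d(t-t')\le2d\varphi(z)(z'-z)\le d\alpha u^2\le C(p-\epsilon)\,\frac pd\log^2\frac dp .$$
For small $p_0$, the right side is at most $(p-\epsilon)/2$, whatever the value of $d$. Each step thus increases the potential (22) by at most
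$$\frac{4\epsilon(p-p')}{p(p-\epsilon)}\le\frac{C\epsilon}d\log^2\frac d\epsilon .$$
Initially $H(p_0)\le\log(4/3)\le\frac12\log(1+\epsilon/\delta)$. The loop cannot stop before $H$ reaches $\log(1+\epsilon/\delta)$, which proves the bound. ∎

### B.6 Proof of Theorem 4

The steps are admissible, so Theorem 1 applies. By (13), there are $O(1)$ steps with $L<L_*$. Afterwards $s=L^{-3}$, and (3) gives
$$L'^2-L^2=\frac{2G}{L^2}\big(1+O(1/L)\big).$$
This is at least a positive constant, so $O(\ell)$ steps have $L\le\sqrt\ell$. For the remaining steps it equals $(4/k)(1+O(\ell^{-c/2}))$, by (6). The algorithm stops when $L^2$ reaches $\ell^2$, which gives the count after renaming $c$.

The last step raises $L$ by $O(1/\ell)$. The final value of $L$ therefore lies between $\ell$ and $\ell+O(1/\ell)$. ∎

### B.7 Proof of Theorem 5

Suppose $|h|\le R+1$, $\|A\|\le R+1$, and $\lambda$ is large. Put $\sigma=\lambda^{-1/2}$. Implied constants depend only on $R$. We have $\Sigma=\sigma^2I+O(\sigma^4)$ and $m=O(\sigma^2)$. The density of $q$ is a bounded multiple of
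$$\mathcal N(x\mid0,\sigma^2I)\,\exp\big(h\cdot x-\tfrac12x^\top Ax\big).\tag{23}$$

**Averaging over the petals.** For $\rho\le1$, the rose covers the fraction $\arccos(\rho^2)/\pi$ of the circle of radius $\rho$. For $\rho>1$ it covers none. Hence
$$\mathbf 1_{\mathcal R}(x)=f(x)+O(|x|^6)+\chi(x),\qquad f(x)=\frac12-\frac{|x|^2}\pi,$$
where $\chi$ is $\mathbf 1_{\mathcal R}$ minus its average over circles around the origin. The function $\chi$ is bounded, and its angular frequencies are nonzero multiples of $8$. On each such circle it is therefore orthogonal to all polynomials of degree at most $7$.

Let $T$ be a monomial of degree $j\le2$. Expand the exponential in (23) to degree $5$, with remainder $O(|x|^6e^{C|x|^2})$. The polynomial part contributes nothing to $\mathbb E_q[T\chi]$. Consequently
$$\mathbb E_q[T\,\mathbf 1_{\mathcal R}]=\mathbb E_q[Tf]+O(\sigma^{6+j}).\tag{24}$$
Since $m=O(\sigma^2)$, the same holds for monomials in $x-m$. In particular, $\Phi=1/2+O(\sigma^2)$.

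**One step.** By (2),
$$\mathbb E_{q'}T=\mathbb E_qT+\frac\alpha\Phi\operatorname{Cov}_q(T,\mathbf 1_{\mathcal R}).$$
For a Gaussian, $\operatorname{Cov}_q(x,|x|^2)=2\Sigma m$ and $\operatorname{Cov}_q\big((x-m)(x-m)^\top,|x|^2\big)=2\Sigma^2$. With $\beta=2\alpha/(\pi\Phi)=O(1)$, (24) gives
$$m'=(I-\beta\Sigma)m+O(\beta\sigma^7),\qquad \Sigma'=(I-\beta\Sigma)\Sigma+O(\beta\sigma^8).$$
The second error includes the recentering term $(m'-m)(m'-m)^\top=O(\beta^2\sigma^8)$. Inverting,
$$\Sigma'^{-1}=\Sigma^{-1}(I-\beta\Sigma)^{-1}+O(\beta\sigma^4)=\Sigma^{-1}+(\beta+\beta^2\sigma^2)I+O(\beta\sigma^4).$$
Multiplying the first of these expressions by $m'$ gives $h'$, and the second gives $\lambda'$ and $A'$:
$$\lambda'=\lambda+\beta\big(1+O(\sigma^2)\big),\qquad A'=A+O(\beta\sigma^4),\qquad h'=h+O(\beta\sigma^5).$$

**Induction.** For large $\lambda$, these estimates imply $\lambda'\ge\lambda+\beta/2$ and
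$$\|A'-A\|+|h'-h|\le C\Big(\frac1\lambda-\frac1{\lambda'}\Big).$$
The right side telescopes to at most $C/\lambda_*$, which is below $1$ for large $\lambda_*$. By induction, $|h_n|$ and $\|A_n\|$ stay below $R+1$ for all $n$. Hence $p_n=1/2+O(1/\lambda_n)>2/5$.

For the loop with $\delta\le\epsilon\le1/5$, the stopping condition is never met, and $\alpha_n\ge1/2$. So $\lambda_n\to\infty$, which gives $m_n\to0$, $\Sigma_n\to0$ and $p_n\to1/2$. ∎
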